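# Exact pinning thresholds to desynchronize strongly coupled all-to-all Kuramoto oscillators with higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinning control seeks to remove harmful synchronization by acting on a subset of the oscillators. For Kuramoto oscillators with higher-order interactions, the required size of this subset has been estimated numerically for particular controllers. We determine it over all controllers, for large all-to-all networks with strong attractive coupling. Below a critical fraction $p_c$ of pinned nodes, no control can break a tight synchronized cluster once the coupling is strong compared with the frequency spread. Above $p_c$, a bounded feedback that observes the unpinned nodes decouples them exactly, from almost every initial state, for all but an exponentially small fraction of the time. We compute $p_c$ for every mixture of the pairwise coupling and the two standard three-body couplings. In the model of Moriamé, Lucas and Carletti, with ratio $\kappa$ of pairwise to three-body strength, it equals $1/2$ for $\kappa\ge3$ and $8(\kappa+3)/(\kappa^2+10\kappa+57)$ otherwise. For their standard $(d+1)$-body coupling alone, $p_c\sim\pi/(2d)$. Finally, on any hypergraph where the influence of each node on each other node is small, a random half of the nodes achieves approximate decoupling. For the $(d+1)$-body coupling alone, so does any fraction above the all-to-all threshold.

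## I. Introduction

Coupled oscillators tend to adopt a common rhythm [1]. When this rhythm is pathological, as in epilepsy or Parkinsonian tremor, one would like to suppress it by stimulating only part of the system [2]. The number of stimulated sites is a basic measure of how invasive such a method is.

Hamiltonian control theory provides desynchronizing feedbacks for pairwise Kuramoto networks [3,4]. Moriamé, Lucas and Carletti [5] extended them to higher-order interactions and asked how many nodes must be controlled. In their all-to-all simulations, about $3/5$ of the nodes were needed, and they suggested that sparser structures should need fewer. Further simulations examined the placement of the controllers [6] and the effect of three-body coupling [7]. On hyperrings, the required number grew with that coupling, in line with the greater linear stability it gives to synchronization [8].

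Other approaches use contrarian oscillators [9,10] or repeatedly reset a subpopulation [11]. All these studies fix the protocol in advance. They therefore leave open whether an observed threshold belongs to the controller or to the network.

In this paper we identify the threshold that belongs to the all-to-all network at strong coupling. It is easy to see that a majority of pinned nodes can cancel the mean field by opposing the others, and a similar balance at one half is familiar from contrarian models [9]. We show that sufficiently dominant higher-order interactions allow a *minority* to succeed, and we determine how small it can be. The result covers all mixtures of the standard two- and three-body couplings, and a pure coupling of any order. We also show that the all-to-all structure is the hardest case for these pure couplings, among hypergraphs whose pair degrees are small relative to their maximal degree.

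Our controller makes the flow of the unpinned phases expand volume whenever they are too coherent. On a compact phase space this can only happen rarely. The argument is related to Ruelle's positivity of entropy production [12], to Rantzer's density criterion [13], and to the counting of control sequences in invariance entropy [14]. Piccoli, Pouradier Duteil and Trélat [15] used an entropy-type functional to decluster opinion models. The main new step here is to prove that pinned nodes able to destabilize a perfect cluster can expand volume at *every* state whose mean field they cannot cancel.

Section II defines the model and Sec. III presents the control principle. Section IV contains the main theorems, which are discussed in Sec. V. The remaining proofs are in the appendices.

## II. The pinned higher-order Kuramoto model

We consider $N$ oscillators obeying $\dot\theta_i=\omega_i+F_i+h_i$, where

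$$
F_i=\sum_{d=1}^{D}\sum_{j_1,\dots,j_d}W^{(d)}_{ij_1\dots j_d}\Big[K_d\sin(\theta_{j_1}+\dots+\theta_{j_d}-d\theta_i)+K_d'\sin(d\theta_{j_1}-\theta_{j_2}-\dots-\theta_{j_d}-\theta_i)\Big].\tag{1}
$$

The coupling strengths are nonnegative and not all zero, and $K_1'=0$. Each tensor $W^{(d)}$ is symmetric and nonnegative, with $\sum_{j_1,\dots,j_d}W^{(d)}_{ij_1\dots j_d}\le1$ for every $i$.

The controls $h_i$ are locally integrable and vanish outside a set $S$ of $M$ *pinned* nodes. The other $n=N-M$ nodes are *free*. A feedback may use a clock, the current state and sampled past states.

Two families of couplings will be solved exactly:

- **(T)** $D=2$, with arbitrary $K_1,K_2,K_2'$. The model of [5] has $K_2'=K_2$.
- **(P$_d$)** A single order $d\ge2$, with $K_d=K_d'>0$. This is the standard extension proposed in Appendix B of [5].

The all-to-all network is $W^{(d)}\equiv N^{-d}$. Let $\iota=\sqrt{-1}$, let $\mu$ be the empirical measure of the phases, and let $Z_k=\int e^{\iota k\theta}d\mu$ be its moments. In the all-to-all case $F_i=F[\mu](\theta_i)$, with

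$$
F[\mu](\theta)=\sum_d\operatorname{Im}\Big[K_dZ_1^de^{-\iota d\theta}+K_d'Z_d\bar Z_1^{\,d-1}e^{-\iota\theta}\Big].\tag{2}
$$

Every term contains $Z_1$ or its conjugate. Hence the free oscillators are exactly uncoupled whenever the order parameter $R=|Z_1|$ vanishes.

For a pinned fraction $p$ we write $q=1-p$ and $s=p/q$. The time average over $[0,T]$ is denoted by $\langle\cdot\rangle_T$.

## III. Volume-expanding control

### A. Contraction rate and critical fraction

Let the free and pinned phases have distributions $\rho$ and $\nu$, with moments $a_k$ and $m_k$, so that $Z_k=qa_k+pm_k$. The mean rate at which the field (2) contracts the free phases is

$$
G_p(\rho,\nu)=-\int\partial_\theta F[q\rho+p\nu]\,d\rho=\sum_d\operatorname{Re}\Big[dK_dZ_1^d\bar a_d+K_d'Z_d\bar Z_1^{\,d-1}\bar a_1\Big].\tag{3}
$$

It is invariant under a common rotation of $\rho$ and $\nu$. The least contraction that the pinned nodes can impose on a perfect cluster is

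$$
\Lambda(p)=\min_\nu G_p(\delta_0,\nu).
$$

This function is continuous. It is nonincreasing, because the set of measures $q\delta_0+p\nu$ grows with $p$. Also $\Lambda(0)=\sum_d(dK_d+K_d')>0$.

**Proposition 1.** *In cases (T) and (P$_d$), $\Lambda$ has a unique zero $p_c$ in $[0,1/2]$.*

*In case (T), $p_c=1/2$ if and only if $K_1\ge2K_2+K_2'$. For $p\le1/2$ we have $\Lambda(p)=\min_{-1\le v\le0}g(p,v)$, where*

$$
g(p,v)=2p(2K_2p+K_2'q)v^2+p(K_1+4K_2q+K_2')v+K_1q+(2K_2+K_2'q)(q-p).\tag{4}
$$

*In particular, if $K_2'=K_2>0$ and $\kappa=K_1/K_2$, then*

$$
p_c=\frac{8(\kappa+3)}{\kappa^2+10\kappa+57}\quad(\kappa\le3),\qquad p_c=\frac12\quad(\kappa\ge3).\tag{5}
$$

*In case (P$_d$), the zero $p_c=:p_d$ is smaller than $1/2$ and satisfies*

$$
\sin\frac{\pi}{2d}\le\frac{p_d}{1-p_d}\le\sin\frac{\pi}{2(d-1)}.\tag{6}
$$

Destabilizing a cluster does not by itself exclude trapping in some other coherent state. The next lemma supplies the global information needed to rule this out.

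**Lemma 1.** *In cases (T) and (P$_d$), let $p>p_c$. For every $\rho$ with $q|a_1|\ge p$, there is a $\nu$ with $G_p(\rho,\nu)<0$.*

The lemma is vacuous for $p>1/2$. For $p=1/2$, $\rho$ is a point mass and the claim is $\Lambda(1/2)<0$. The remaining cases, and Proposition 1, are proved in Appendices A and B.

### B. A Liouville inequality for switched feedback

Our feedback divides time into slots and selects one of finitely many actions at the start of each slot. The resulting dynamics need not be continuous or injective, but it still obeys a volume bound.

**Lemma 2.** *Let $\Psi_\ell$ be finitely many diffeomorphisms of the torus $\mathbb T^n$, and let $\pi_\ell>0$ be weights with sum one. Given a measurable rule $\ell(\cdot)$, put $x_{k+1}=\Psi_{\ell(x_k)}(x_k)$ and*

$$
Y_k(x_0)=\prod_{j<k}\pi_{\ell(x_j)}\,\big|\det D\Psi_{\ell(x_j)}(x_j)\big|.
$$

*Then $\int Y_k\,dx_0\le1$ for normalized Lebesgue measure, and $\limsup_k k^{-1}\log Y_k\le0$ almost everywhere.*

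*Proof.* Partition the initial points according to their first $k$ labels. On each part, the map $x_0\mapsto x_k$ is the restriction of one diffeomorphism, so its Jacobian has integral at most one. The products of weights sum to one over all label sequences, which gives the first claim. The set $\{Y_k>k^2\}$ therefore has measure at most $k^{-2}$, and the Borel–Cantelli lemma gives the second. ∎

## IV. Results

### A. Desynchronizing the all-to-all system

Put $\Gamma=\sum_d[d^2K_d+(2d-1)K_d']$.

**Theorem 1.** *Consider the all-to-all network in case (T) or (P$_d$).*

*(a) Let $p<p_c$, let $N$ be arbitrary and let $M\le pN$. Suppose that the free frequencies lie in an interval of length $\Delta\le\Lambda(p)^2/(4\Gamma)$, and that the free phases start in an arc of length $\Lambda(p)/(2\Gamma)$. Then, for every control and all $t\ge0$, the free phases remain in an arc of that length, and*

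$$
R(t)\ge\frac{\Lambda(p)}{2\Lambda(0)}.
$$

*(b) Let $p_c<p<1$ and $\Omega>0$. There are positive constants $c,U,N_0$, depending only on $p$, $\Omega$ and the couplings, with the following property. For $N\ge N_0$, $M=\lceil pN\rceil$ and any frequencies in $[-\Omega,\Omega]$, there is a feedback with $|h_i|\le U$ such that, for almost every initial condition,*

$$
\limsup_{T\to\infty}\frac1T\,\big|\{t\le T:R(t)\ne0\}\big|\le e^{-cN}.\tag{7}
$$

*Whenever $R(t)=0$, every free node satisfies $\dot\theta_i=\omega_i$.*

*Moreover, fix the initial pinned phases and draw the free phases from a law whose density is at most $e^{bN}$. With probability at least $1-e^{-N}$, the total time in $[0,e^{cN}]$ during which $R\neq0$ is bounded by a constant independent of $N$.*

Multiplying all couplings by a common factor leaves $p_c$ unchanged and multiplies $\Lambda^2/\Gamma$ by that factor. Thus (a) applies to any given frequencies once the coupling is strong enough, while (b) holds at every coupling strength. The last statement covers independent initial phases in $[0,0.3]$, as used in [5].

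*Proof of (a).* Lift the free phases to the real line, and let $y(t)$ be their maximum minus their minimum. Fix $\theta$ between these extremes. Moving all free atoms of $\mu$ to $\theta$ changes $\partial_\theta F[\mu](\theta)$ by at most $\Gamma y$, by (1) and the Lipschitz bound for the cosine. The resulting measure has mass at least $q$ at $\theta$. Hence

$$
\partial_\theta F[\mu](\theta)\le-\Lambda(p)+\Gamma y,
$$

whatever the pinned phases are. Integrating between the extremes gives $\dot y\le\Delta-\Lambda(p)y+\Gamma y^2$ almost everywhere. The right side is nonpositive at $y=\Lambda(p)/(2\Gamma)$, so by comparison $y$ never exceeds this value.

Consequently $|\partial_\theta F|\ge\Lambda(p)/2$ on the arc. Equation (2) gives $|\partial_\theta F|\le\Lambda(0)R$, and the bound on $R$ follows. ∎

*Proof of (b).* The feedback cancels the mean field when it can, and expands volume otherwise.

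*Step 1: expanding configurations.* By Lemma 1, the open sets $\{\rho:G_p(\rho,\nu)<0\}$ and $\{\rho:|a_1|<r\}$, with $\nu$ arbitrary and $r<s$, cover the weakly compact space of probability measures. Hence there are $0<r_0<r_1<s$, $c_0>0$ and measures $\nu_1,\dots,\nu_L$ such that

$$
|a_1|\ge r_0\quad\Longrightarrow\quad G_p(\rho,\nu_\ell)\le-4c_0\ \text{ for some }\ell.\tag{8}
$$

Choose configurations $\phi^\ell\in[0,2\pi]^M$ whose empirical measures converge to $\nu_\ell$ as $M\to\infty$.

*Step 2: cancelling configurations.* For $|w|<1$ and $\zeta_j=e^{2\pi\iota j/M}$, consider the angles $2\pi j/M+2\arg(1+w\bar\zeta_j)$. Their first moment is

$$
\frac1M\sum_{j=1}^M\frac{\zeta_j+w}{1+\bar w\zeta_j}=w+(1-|w|^2)\sum_{l\ge1}(-\bar w)^{lM-1}.
$$

This map of $w$ converges to the identity in $C^1$ on compact subdiscs. For large $M$ it therefore has a smooth right inverse on any fixed compact subdisc. Since $(n/M)r_1\le r_1/s<1$, composing with a smooth cutoff gives smooth functions $\Theta_j:\mathbb C\to\mathbb R$, bounded in $C^1$ uniformly in $N$, such that

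$$
\sum_{j\in S}e^{\iota\Theta_j(a)}=-na\qquad(|a|\le r_1).\tag{9}
$$

*Step 3: the feedback.* Let $a_1(t)$ be the first moment of the free phases. During $0\le t\le1$, prescribe $\theta_j=(1-t)\theta_j(0)+t\Theta_j(a_1(t))$ for $j\in S$, where $\theta_j(0)\in[0,2\pi]$.

Afterwards use slots of length $\tau$. Let $\chi:[0,\tau]\to[0,1]$ be smooth, zero at both ends, and equal to one outside a fraction $\eta$ of the slot. At the start of each slot, choose a label as follows.

- If $|a_1|<r_0$, choose label $0$ and prescribe $\theta_j=\Theta_j(a_1(t))$.
- Otherwise choose the first $\ell$ satisfying (8), and prescribe $\theta_j=(1-\chi)\Theta_j(a_1(t))+\chi\phi^\ell_j$. Call such a slot *active*.

These motions are continuous across slots and are produced by $h_j=\dot\theta_j-\omega_j-F_j$. Free phases have speed at most $\Omega+\Lambda(0)$. Hence $h_j$ is bounded independently of $N$ once $\tau$ and $\chi$ are fixed.

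Choose $\tau$ so small that, within a slot, $a_1$ changes by less than $r_1-r_0$ and each $G_p(\rho,\nu_\ell)$ changes by less than $c_0$.

*Step 4: Jacobians.* Each label defines a smooth time-dependent equation for the free phases, and thus a diffeomorphism $\Psi_\ell$ of $\mathbb T^n$. By (9), $R=0$ throughout a slot with label $0$. So $\Psi_0$ is a translation on $\{|a_1|<r_0\}$.

For every label and every free $i$, we have $\partial Z_k/\partial\theta_i=O(1/N)$, including the dependence through $\Theta$. The divergence of the free dynamics is therefore

$$
-nG_{M/N}(\rho,\nu)+O(1),
$$

where $\rho$ and $\nu$ are the current empirical measures. It is always at least $-Cn$, with $C$ independent of $\chi$. In an active slot it is at least $c_0n$ whenever $\chi=1$, provided $N$ is large. Choosing $\eta$ small, every active slot has Jacobian at least $e^{2c_1N}$, for some $c_1>0$ independent of $N$.

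*Step 5: counting active slots.* Apply Lemma 2 with $\pi_\ell=e^{-c_1N}$ for $\ell\ge1$ and $\pi_0=1-Le^{-c_1N}$. If $B_k$ counts the active slots among the first $k$, then for large $N$,

$$
\log Y_k\ge c_1NB_k-2Lke^{-c_1N}.
$$

Hence $\limsup B_k/k\le2Le^{-c_1N}/(c_1N)$ almost everywhere. The preliminary motion is a diffeomorphism of the free phases and preserves null sets. This proves (7) with $c=c_1/2$.

The preliminary motion also has Jacobian at least $e^{-CN}$. For an initial density at most $e^{bN}$ and for $k\le e^{c_1N}$, Markov's inequality gives

$$
\Pr(B_k\ge B)\le\exp\big[(b+C)N+2L-c_1NB\big].
$$

A sufficiently large constant $B$ makes this at most $e^{-N}$. ∎

The control also destroys locking between individual free oscillators. Integrating the derivative of $e^{\iota(\theta_i-\theta_j)}$ gives

$$
|\omega_i-\omega_j|\,\big|\langle e^{\iota(\theta_i-\theta_j)}\rangle_T\big|\le\langle|F_i|+|F_j|\rangle_T+\frac2T.\tag{10}
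$$

By (7), the upper limit of the right side is at most $2\Lambda(0)e^{-cN}$.

The exceptional times in (7) cannot be eliminated when $M<N/2$ and the frequencies are rationally independent. Permanent free rotation would eventually align the free majority, by Kronecker's theorem, and force $R>0$.

### B. Impact of the type and order of the interactions

Proposition 1 gives the following values.

| Coupling | Critical fraction $p_c$ |
|---|---|
| Pairwise only | $1/2$ |
| Model of [5], $K_1=K_2$ | $8/17\approx0.4706$ |
| Model of [5], $K_1=0$ | $8/19\approx0.4211$ |
| $\sin(\theta_j+\theta_k-2\theta_i)$ only | $\sqrt2-1\approx0.4142$ |
| $\sin(2\theta_j-\theta_k-\theta_i)$ only | root of $p=8(1-p)^2(1-2p)$, about $0.4214$ |
| (P$_d$) | $\pi/(2d)+O(d^{-2})$ |

The decrease with the order has a simple origin. A pinned minority cannot reverse $Z_1$, but it can tilt it by the angle $\arcsin s$. An interaction of order $d$ multiplies this tilt by about $d$, and becomes repulsive once the result exceeds $\pi/2$.

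The table also addresses a question raised in [5]: the two three-body coupling functions do have different desynchronization thresholds.

### C. Desynchronization in general hypergraphs

For general tensors, the largest influence of one node on another is measured by

$$
\gamma=\max_{d,i,j}\sum_{j_2,\dots,j_d}W^{(d)}_{ijj_2\dots j_d}.
$$

For a graph normalized by its maximal degree, $\gamma$ is the inverse of that degree. For a uniform hypergraph normalized in the same way, $\gamma$ is at most the largest number of hyperedges through a pair, divided by the maximal degree. We assume no density, randomness or expansion.

**Theorem 2.** *Fix the couplings in (1), $\Omega>0$, $\varepsilon>0$ and $p<1$. Assume either that $p\ge1/2$, or that the couplings are of type (P$_d$) and $p>p_d$. There are $\gamma_0,U>0$ such that the following holds for every $N$ and all tensors with $\gamma\le\gamma_0$.*

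*Pin each node independently with probability $p$. With probability at least $1-\varepsilon$, for all frequencies in $[-\Omega,\Omega]$ there is a feedback with $|h_i|\le U$ such that, for almost every initial condition,*

$$
\limsup_{T\to\infty}\Big\langle\frac1N\sum_{i\notin S}|\dot\theta_i-\omega_i|\Big\rangle_T\le\varepsilon.\tag{11}
$$

The proof is in Appendix C. By (10), the conclusion forces small time-averaged phase coherence for most pairs of free nodes with separated frequencies.

Neither threshold can be lowered in this generality. Take the all-to-all network, with pairwise coupling for the first threshold and with (P$_d$) for the second. Below the threshold, split the free nodes into two nearly equal groups whose frequencies differ by $\Delta$. Theorem 1(a) keeps them locked on an open set of initial conditions. The left side of (11) is then at least $\lfloor n/2\rfloor\Delta/N$ for every control.

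## V. Discussions and conclusions

For the couplings (T) and (P$_d$), the fraction of nodes needed to desynchronize a large all-to-all network at arbitrary coupling strength is exactly the fraction needed to destabilize a perfect cluster. The lower bound applies to every controller, including those of [3–5] and those of unlimited amplitude.

For the model of [5], the optimum lies between $8/19$ and $1/2$. The observed value $3/5$ is thus not an intrinsic barrier for large networks. The optimum decreases as three-body coupling becomes dominant. This does not contradict [7], which concerns a fixed controller of fixed gain on sparse structures. Theorem 2 proves a form of the expectation in [5] about sparser networks: for the couplings (P$_d$) and small $\gamma$, they never need a larger fraction than the all-to-all network.

The results have limits. Our feedback observes the free population, whereas the partial control of [5] observes only pinned nodes. Its amplitude is bounded independently of $N$ but need not be small, and we have not estimated $N_0$ or $\gamma_0$. At moderate coupling, frequency disorder may allow fewer controllers. We leave open the exact threshold in that regime, for mixtures involving orders above two, and for hypergraphs of small degree.

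## Appendix A: Derivation of the threshold with pairwise and three-body interactions

Throughout this appendix $p\le1/2$, so $s\le1$. With $w_k=q+pm_k$,

$$
G_p(\delta_0,\nu)=\operatorname{Re}\big[K_1w_1+2K_2w_1^2+K_2'w_2\bar w_1\big].\tag{A1}
$$

### 1. Proof of Proposition 1 in case (T)

We first show that a point mass is optimal. Put $u=\operatorname{Re}m_1$ and $t=2|m_1|^2-1\in[-1,1]$. We have

$$
|m_2-m_1^2|=\Big|\int(e^{\iota\phi}-m_1)^2d\nu\Big|\le1-|m_1|^2 .
$$

Also $|1+sm_1|\le(1+|1+sm_1|^2)/2=1+su+s^2|m_1|^2/2$. Therefore

$$
\begin{aligned}
q^{-2}\operatorname{Re}(w_2\bar w_1)&\ge1+su+s\operatorname{Re}[m_1^2(1+s\bar m_1)]-s(1-|m_1|^2)|1+sm_1|\\
&\ge1-s+s\,e(u,t),
\end{aligned}
$$

where

$$
e(u,t)=2u^2+u(1+st)-\frac{s^2(1-t^2)}8.
$$

Equality holds for point masses, which have $t=1$.

Set $v=\min(u,-1/4)$. We claim that $e(u,t)\ge e(v,1)$. There are three cases.

- If $u\le-1/4$, the difference is $s(1-t)[-u-s(1+t)/8]\ge0$.
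- If $u>-1/4$ and $t\ge0$, then $e(\cdot,t)$ is increasing on $[-1/4,u]$. The first case, applied at $-1/4$, gives the claim.
- If $u>-1/4$ and $t<0$, minimizing over $u$ gives $e(u,t)\ge-(1+2st+s^2)/8\ge-(1+2s)/8=e(-1/4,1)$.

Next, $\operatorname{Re}w_1\ge q+pv$, and

$$
q^{-2}\operatorname{Re}w_1^2\ge1+2su+s^2(2u^2-1).
$$

The last expression is nondecreasing for $u\ge-1/4$, and is exact for point masses. Thus replacing $\nu$ by $\delta_\phi$, with $\cos\phi=v$, increases none of the three terms in (A1).

For a point mass $\delta_\phi$ with $\cos\phi=v$, write $w_1=x+\iota y$ and $w_2=x_2+\iota y_2$. Then (A1) becomes

$$
g(p,v)=K_1x+2K_2(x^2-y^2)+K_2'(xx_2+yy_2),\tag{A2}
$$

where

$$
x=1-p(1-v),\quad x_2=1-2p(1-v^2),\quad y^2=p^2(1-v^2),\quad yy_2=2p^2v(1-v^2).
$$

Expanding gives (4).

For $v\in[-1,0]$, each of $x$, $x^2-y^2$ and $xx_2+yy_2$ is strictly decreasing in $p\in[0,1/2]$. Hence $\Lambda$ is strictly decreasing there. Furthermore,

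$$
g(1/2,v)=\tfrac12(1+v)\big[K_1+(2K_2+K_2')v\big].
$$

So $\Lambda(1/2)\le0$, with equality exactly when $K_1\ge2K_2+K_2'$.

If $p_c<1/2$, both $g(p_c,-1)$ and $g(p_c,0)$ are positive. The minimum is then interior, and the discriminant of (4) vanishes at $p_c$:

$$
p(K_1+4K_2q+K_2')^2=8(2K_2p+K_2'q)\big[K_1q+(2K_2+K_2'q)(q-p)\big].
$$

For $K_2'=K_2$, the terms in $p^3$ and $p^2$ cancel. What remains is $p[(\kappa+5)^2+32]=8(\kappa+3)$, which proves (5). For $K_2$ alone, the equation reduces to $p^2+2p-1=0$. For $K_2'$ alone, it reduces to $p=8q^2(q-p)$. ∎

### 2. Proof of Lemma 1 in case (T)

Choose $v=\cos\phi\in[-1,0]$ with $g(p,v)<0$. Then $v>-1$, since $g(p,-1)\ge0$. Also $s>1/\sqrt2$, because otherwise $|\arg w_k|\le\pi/4$ and all terms in (A1) are nonnegative.

Rotate $\rho$ so that $a_1=r\in[s,1]$. By Jensen's inequality, $\beta:=\operatorname{Re}a_2$ lies in $[2r^2-1,1]$. Define $\lambda\in(0,1]$ by $qr+pv=\lambda x$.

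The average of $G_p(\rho,\delta_\phi)$ and $G_p(\rho,\delta_{-\phi})$ is

$$
\bar G=K_1r\lambda x+2K_2\beta(\lambda^2x^2-y^2)+K_2'r\big[\lambda x\,(x_2-q(1-\beta))+yy_2\big].
$$

It suffices to show that $\bar G\le r\lambda\,g(p,v)$. We compare with (A2) term by term. The $K_1$ terms agree. The $K_2'$ terms satisfy the inequality because $\beta\le1$ and $yy_2\le0$. For the $K_2$ terms, put $X=x/q\in(0,1]$ and $Y=y/q$. We need

$$
E(\beta):=\lambda X^2(r-\beta\lambda)+Y^2(\beta-r\lambda)\ge0.
$$

Since $r=1-X(1-\lambda)\ge\lambda$, this holds whenever $r\lambda\le\beta\le1$, and in particular at $\beta=1$. As $E$ is affine, it remains to check $\beta_0=2r^2-1$ in the case $\beta_0<r\lambda$.

We have

$$
Y^2=s^2-(1-X)^2\le r^2-(1-X)^2=\lambda X(r+1-X),
$$

together with the identities

$$
X(r-\beta_0\lambda)=(1-r)[X(1+2r)+\beta_0],\qquad r\lambda-\beta_0=(1-r)(1+2r-r/X).
$$

Substituting these and using $X(1-X)\le1/4$ gives

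$$
E(\beta_0)\ge\lambda(1-r)\big[r(r+1)-2(1+2r)X(1-X)\big]\ge\lambda(1-r)\big(r^2-\tfrac12\big).
$$

The last expression is nonnegative because $r\ge s>1/\sqrt2$. ∎

## Appendix B: Interactions of arbitrary order

For statements about (P$_d$) we normalize $K_d=K_d'=1$. Then $G_p(\delta_0,\nu)=\operatorname{Re}\Phi(\nu)$, where

$$
\Phi(\nu)=w_1^{d-1}(dw_1+\bar w_d),\qquad w_k=q+pm_k.
$$

### 1. Proof of Proposition 1 in case (P$_d$)

The case $d=2$ is contained in (T), so let $d\ge3$. For $s<1$, each of the $d$ factors of $\Phi$ is nonzero and has argument at most $\arcsin s$ in absolute value. Hence $\Lambda>0$ when $s<\sin(\pi/2d)$.

Now take $\nu=\delta_\phi$ with $\phi\in[0,\pi]$. The argument of $w_1$ starts at zero and reaches $\arcsin s$. Meanwhile,

$$
\operatorname{Im}(dw_1+\bar w_d)=p(d\sin\phi-\sin d\phi)\ge0.
$$

If $(d-1)\arcsin s>\pi/2$, the continuous argument of $\Phi$ therefore passes $\pi/2$, and $\Lambda<0$. This happens for some $s<1$. So $\Lambda$ has a zero below $1/2$, and every zero satisfies (6).

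For uniqueness, suppose that $\Lambda(p)=0$ and let $\nu$ be a minimizer. Mix $q\delta_0+p\nu$, with a small weight $\eta$, with the density $[1+2\operatorname{Re}(\bar\zeta e^{\iota d\theta})]/2\pi$, where $|\zeta|=1/2$. The value of $\operatorname{Re}\Phi$ becomes

$$
\eta(1-\eta)^{d-1}\operatorname{Re}(w_1^{d-1}\bar\zeta),
$$

which is negative for a suitable $\zeta$. The new measure has mass at least $(1-\eta)q$ at zero. Hence $\Lambda(p')<0$ for every $p'>p$. ∎

### 2. Volume expansion for an arbitrary tensor

We prove Lemma 1 in a stronger form that also serves for Theorem 2. For vectors in $\mathbb C^N$, define

$$
W^{(d)}[y^1,\dots,y^d]_i=\sum_{j_1,\dots,j_d}W^{(d)}_{ij_1\dots j_d}\,y^1_{j_1}\cdots y^d_{j_d},
$$

$$
T_d(y^0,\dots,y^d)=\frac1N\sum_iy^0_i\,W^{(d)}[y^1,\dots,y^d]_i,\qquad |y|_1=\frac1N\sum_i|y_i|.
$$

The form $T_d$ is symmetric. It is bounded by one on vectors whose entries have modulus at most one.

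Let $\mathcal K\subset\mathbb C^D$ be the compact convex set of the first $D$ moments of probability measures on the circle. An array $a\in(\mathbb C^D)^N$ has one row per node, and harmonics $a_1,\dots,a_D\in\mathbb C^N$. For general couplings and arrays $a,Z$, put

$$
f(Z)=\sum_d\Big(K_d\big|W^{(d)}[Z_1,\dots,Z_1]\big|_1+K_d'\big|W^{(d)}[Z_d,\bar Z_1,\dots,\bar Z_1]\big|_1\Big),
$$

$$
\mathcal G(a,Z)=\sum_d\operatorname{Re}\Big[dK_dT_d(\bar a_d,Z_1,\dots,Z_1)+K_d'T_d(a_1,\bar Z_d,Z_1,\dots,Z_1)\Big].
$$

These measure the size of the interaction and its contraction rate.

**Lemma 3.** *In case (P$_d$), let $p_d<p<1/2$. There is $c>0$, independent of $N$ and of the tensor, such that every $a\in\mathcal K^N$ admits an $m\in\mathcal K^N$ with*

$$
\mathcal G(a,Z)\le-c\,[f(a)^2+f(Z)^2],\qquad Z=qa+pm.
$$

*Proof.* Put $X=T_d(\bar a_d,a_1,\dots,a_1)$. We use one of two strategies, according to the size of $X$.

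*Rotated copies.* Along the segment from $\delta_0$ to a minimizer of $\operatorname{Re}\Phi$, the function $\Phi$ never vanishes, because $s<1$. It starts at $d+1$ and ends with negative real part. It therefore takes a nonreal value $\Phi_0$ with $\operatorname{Re}\Phi_0<0$. Reflecting that measure gives the value $\bar\Phi_0$.

Zero is interior to the triangle with vertices $d+1,\Phi_0,\bar\Phi_0$. Hence one of these three measures, say $\sigma$, satisfies $\operatorname{Re}[X\Phi(\sigma)]\le-c_0|X|$, with $c_0>0$ independent of $X$.

Define $m$ by convolving the measure at each node with $\sigma$. Then $Z_k=w_ka_k$, where $w_k$ is computed from $\sigma$. Consequently,

$$
\mathcal G(a,Z)=\operatorname{Re}[X\Phi(\sigma)]\le-c_0|X|,\qquad f(Z)\le f(a).\tag{B1}
$$

*Weak opposition.* Take $m_1=\eta y$, $m_d=\eta y'$ and all other harmonics zero, where $|y_i|=|y_i'|=1$ and $0\le\eta\le1/4$. These are the moments of nonnegative trigonometric densities. Multilinearity and symmetry give

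$$
\begin{aligned}
\mathcal G(a,Z)={}&(d+1)q^d\operatorname{Re}X\\
&+\eta pq^{d-1}\operatorname{Re}\big[(d^2+d-1)T_d(y,\bar a_d,a_1,\dots,a_1)+T_d(\bar y',a_1,\dots,a_1)\big]+O(\eta^2),
\end{aligned}
$$

where the implied constant depends only on $d$. Choose $y,y'$ so that the real part of the bracket is at most $-f(a)$. Since $f(a)\le2$, we may take $\eta$ to be a small fixed multiple of $f(a)$. This gives constants $c_1,C>0$ such that

$$
\mathcal G(a,Z)\le(d+1)|X|-c_1f(a)^2,\qquad f(Z)\le Cf(a).\tag{B2}
$$

Use (B2) if $(d+1)|X|\le c_1f(a)^2/2$, and (B1) otherwise. ∎

For $N=1$ and $W^{(d)}=1$, we have $\mathcal G(a,qa+pm)=G_p(\rho,\nu)$ and $f(a)\ge|a_1|^d$. This proves Lemma 1 in case (P$_d$).

## Appendix C: General hypergraphs

We show that a random pinned set behaves as if every node carried a free mass $q$ and a pinned mass $p$. The underlying idea, that local fields are determined by a small sample of the nodes, appears in subsampling theorems for constraint satisfaction problems [16].

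In this appendix, $o(1)$ denotes a quantity tending to zero with $\gamma$, uniformly in $N$ and the tensors. For $x\in\mathbb C^N$, define the seminorm

$$
\|x\|=\max_d\ \sup\big\{|T_d(x,y^1,\dots,y^d)|:\ |y^l_j|\le1\big\}.
$$

For arrays, sum this over the harmonics. By symmetry and multilinearity, $f$ and $\mathcal G$ are Lipschitz for this seminorm on arrays whose entries have modulus at most one. The Lipschitz constants depend only on the couplings.

### 1. Sampling estimates

**Lemma 4.** *There is a function $\alpha(\gamma)>0$, tending to zero with $\gamma$, such that $\mathbb E\|\xi\|\le\alpha(\gamma)$ for every random array with independent centered rows and entries of modulus at most one.*

*Proof.* At the cost of a factor depending on $D$, it suffices to treat one order $d$, a real vector $\xi$, and sign vectors $y^1,\dots,y^d$.

Let $\eta\le1/3$. Form $\tilde y^l$ by independently keeping each entry of $y^l$ with probability $\eta$ and dividing the kept entries by $\eta$. Replace the $d$ arguments of $W^{(d)}[y]_i$ one at a time. Conditionally on the earlier replacements, each increment is a sum of independent centered variables of variance at most $1/\eta$. Their coefficients are at most $\eta^{1-d}\gamma_{ij}$, where $\gamma_{ij}=\sum_{j_2,\dots,j_d}W^{(d)}_{ijj_2\dots j_d}$. Since $\sum_j\gamma_{ij}^2\le\gamma$,

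$$
\mathbb E\big|W^{(d)}[\tilde y]-W^{(d)}[y]\big|_1\le d\eta^{-d}\sqrt\gamma.
$$

By Markov's inequality, some realization has at most three times this error and at most $3\eta dN$ nonzero entries. There are at most $(2e/3\eta)^{3\eta dN}$ such sparse tuples. Clipping their fields to $[-1,1]$ does not increase the error, and gives a net for all the fields $W^{(d)}[y]$.

Hoeffding's bound for the expected maximum over this net yields

$$
\mathbb E\max_yT_d(\xi,y^1,\dots,y^d)\le3d\eta^{-d}\sqrt\gamma+\sqrt{6\eta d\log(2e/3\eta)}.
$$

The choice $\eta=\gamma^{1/(4d)}$ completes the proof. ∎

Let $z(\theta)\in\mathcal K^N$ be the array with entries $e^{\iota k\theta_i}$. Multiplication by $1_S$ sets the rows outside $S$ to zero.

**Lemma 5.** *With probability $1-o(1)$, the random pinned set has the following two properties.*

*(i) For every configuration $\theta$, there is $a\in\mathcal K^N$ with $\|1_{S^c}z(\theta)-qa\|=o(1)$.*

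*(ii) There is a list of at most $e^{o(1)N}$ pinned configurations such that, for every $m\in\mathcal K^N$, some member $\phi$ satisfies $\|1_Sz(\phi)-pm\|=o(1)$.*

*Proof.* Identify $\mathbb C^D$ with $\mathbb R^{2D}$. Write $\|x\|=\max_{\psi\in\mathcal B}\sum_i x_i\cdot\psi_i$, where $\mathcal B$ is compact, convex and symmetric, and the subscript $i$ denotes a row. Let $H$ be the support function of $\mathcal K$. It is $\sqrt D$-Lipschitz and $H(0)=0$.

By the minimax theorem, the Hausdorff distance in $\|\cdot\|$ between the convex sets $1_S\mathcal K^N$ and $p\mathcal K^N$ equals

$$
\max_{\psi\in\mathcal B}\Big|\sum_i(1_S(i)-p)H(\psi_i)\Big|.\tag{C1}
$$

We use Maurer's inequality [17]. For $A$-Lipschitz functions $H_i$ on Euclidean space and independent uniform signs $\epsilon_i,\epsilon_{ik}$, it states that

$$
\mathbb E\sup_{\psi\in\mathcal B}\sum_i\epsilon_iH_i(\psi_i)\le\sqrt2A\,\mathbb E\sup_{\psi\in\mathcal B}\sum_{i,k}\epsilon_{ik}\psi_{ik}.
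$$

Since $0\in\mathcal B$, the expression (C1) is at most the sum of its two one-sided maxima. Symmetrize each of them with an independent copy $S'$, and apply the inequality to $H_i=(1_S(i)-1_{S'}(i))H$. This bounds the expectation of (C1) by $2\sqrt{2D}\,\mathbb E\|(\epsilon_{ik})\|$, which is $o(1)$ by Lemma 4.

By Markov's inequality, (C1) is $o(1)$ with probability $1-o(1)$. The same argument for $S^c$ and $q$ proves (i).

For (ii), fix a set $S$ for which (C1) is $o(1)$, and approximate $pm$ by $1_Sx$ with $x\in\mathcal K^N$. Draw independent pinned phases whose moments are the rows of $x$. By Lemma 4, some realization $\phi$ has $\|1_Sz(\phi)-1_Sx\|=o(1)$.

It remains to reduce the number of configurations. Put $\eta=\sqrt{\alpha(\gamma)}$. Independently replace each row of $1_Sz(\phi)$ by zero with probability $1-\eta$. Otherwise replace it by $\eta^{-1}$ times a random element of $\{\pm1\}^{2D}$ whose mean is that row. By Lemma 4, the expected error is at most $3\alpha(\gamma)/\eta=3\eta$.

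Some realization therefore has error at most $9\eta$ and at most $3\eta N$ nonzero rows. There are at most

$$
(4^De/3\eta)^{3\eta N}=e^{o(1)N}
$$

such sparse arrays. For each one that lies within $9\eta$ of some $1_Sz(\phi)$, keep one such $\phi$. This gives the required list. ∎

### 2. Proof of Theorem 2

For every $a\in\mathcal K^N$ there is an $m\in\mathcal K^N$ such that $Z=qa+pm$ satisfies

$$
\mathcal G(a,Z)\le-cf(Z)^2.\tag{C2}
$$

If $p<1/2$, this is Lemma 3. If $p\ge1/2$, choose $m_1=-(q/p)a_1$. Then $Z_1=0$ and both sides vanish.

Fix a pinned set as in Lemma 5, with list $\phi^1,\dots,\phi^L\in[0,2\pi]^M$. When the pinned phases are prescribed functions of time, the free dynamics has divergence

$$
\operatorname{div}=-N\mathcal G(1_{S^c}z,z)+O(\gamma N),\qquad z=z(\theta).
$$

The error comes from the terms of (1) in which $i$ occurs among $j_1,\dots,j_d$.

Given the free phases, choose $a$ by Lemma 5(i), then $m$ by (C2), and then $\phi^\ell$ by Lemma 5(ii). With the pinned nodes at $\phi^\ell$, the Lipschitz bounds give

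$$
N^{-1}\operatorname{div}\ge cq\,f(z)^2-o(1).\tag{C3}
$$

The feedback first brings the pinned phases to zero at bounded speed, which preserves null sets of free phases. It then uses slots of length $\tau$. At the start of each slot it selects the first $\ell$ satisfying (C3), and prescribes $\theta_j=\chi\phi_j^\ell$ for $j\in S$. Here $\chi$ is as in Sec. IV A, with $\eta=\tau$. The controls are bounded in terms of $\tau$, $\Omega$ and the couplings.

Within a slot the free phases move by $O(\tau)$. So (C3) persists, up to an error $O(\tau)$, whenever $\chi=1$. During the remaining fraction $\tau$ of the slot, both of its sides are bounded. The product $J_k$ of the Jacobians of the first $k$ slots therefore satisfies

$$
\frac{\log J_k}{Nk\tau}\ge cq\,\langle f(z)^2\rangle_{k\tau}-C\tau-o(1),
$$

with time measured from the first slot.

Lemma 2 with equal weights gives $\limsup k^{-1}\log J_k\le\log L=o(1)N$ almost everywhere. Hence

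$$
cq\,\limsup_{T\to\infty}\langle f(z)^2\rangle_T\le C\tau+o(1)+\frac{o(1)}\tau.
$$

Choose $\tau$, and then $\gamma_0$, so that the right side is at most $cq\varepsilon^2$ and Lemma 5 fails with probability at most $\varepsilon$. Since $N^{-1}\sum_{i\notin S}|\dot\theta_i-\omega_i|\le f(z)$, the Cauchy–Schwarz inequality gives (11). ∎
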